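# Adaptive Inputs Need Little Extra RAM When a Linear Model Can Rewrite Its Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model $\beta$ can be compressed to about $\theta^{-2}$ bits so that a score $\beta\cdot x$ is recovered to within $\theta\|\beta\|\|x\|$, provided the inputs do not depend on earlier predictions. We remove this proviso at a polylogarithmic cost in memory, for a predictor that keeps its state hidden and may rewrite it. The predictor answers $Q$ adaptively chosen inputs and supports adaptively chosen updates to the model. For models and inputs of polynomially bounded precision it uses $\theta^{-2}\operatorname{polylog}(dQ/\theta)$ bits, random seeds included. The exponent 2 is optimal even without adaptivity.

As a consequence, a model rounded to a grid of spacing $\epsilon$, together with $o(1)$ writable bits per coefficient, has error $\epsilon\sqrt k\operatorname{polylog}(dQ)$ on adaptive binary inputs with $k$ active features. Rounding alone can be driven to error $\Omega(\epsilon k)$. We also obtain adversarially robust $\ell_2$ heavy hitters in nearly optimal space, and online training against an adaptive adversary in the memory of the compressed model. The main tool is a chain of sketches in which each one learns the errors of the one before it.

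## 1 Introduction

Memory limits the size of the linear models that can be served at scale. Sculley, Golovin and Young [15] reduce it by rounding each coefficient at random to a grid of spacing $\epsilon$. On a binary input with $k$ active features, the error in the score is never more than $\epsilon k$. For an input fixed in advance it is only about $\epsilon\sqrt k$ (their Lemma 5.3 and Theorem 5.4). Randomization buys the second bound.

Their motivating applications are spam filtering and advertising, where senders react to the predictions they receive. The second bound does not survive such reactions. Suppose every coefficient equals $\epsilon/2$. Then $k$ single-feature inputs reveal which way $k$ coefficients were rounded. At least half went the same way, and the input made of those features has error at least $\epsilon k/4$.

This paper asks how much RAM it takes to keep the benefit of randomization when inputs adapt. If the predictor may write to its own memory, the cost is a polylogarithmic factor. Our main result (Theorem 4.2) achieves error $\theta\|\beta\|\|x\|$ on every one of $Q$ adaptive inputs with $\tilde O(\theta^{-2})$ bits. The adversary may know the model and may keep changing it. Table 1 states the result in the setting of [15].

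| Inputs | Method | Bits |
|---|---|---|
| fixed in advance | linear sketch [2] | $K$ |
| adaptive | sketches with private aggregation [13] | $K\sqrt Q$ |
| adaptive | Corollary 5.1 | $K$ |
| fixed in advance | lower bound, Proposition 5.3 | $\min(d,K)$ |

Table 1: **Memory for score error $\alpha$.** Here $\|\beta\|\le B$, inputs are binary with at most $k$ ones, and $K=B^2k/\alpha^2$. Polylogarithmic factors are omitted. The lower bound uses $Q\ge 2\min(d,K)$ inputs.

The starting point is to use a sketch only to raise an alarm when a prediction is wrong, and to learn from each alarm as a perceptron does. About $\theta^{-2}$ alarms can occur, and each leaks information about the sketch. The standard remedy is to enlarge the sketch until the leak is harmless. This takes about $\theta^{-4}$ rows by a union bound, or $\theta^{-3}$ by privacy arguments.

We keep the sketch at $\tilde O(\theta^{-2})$ rows and let it be fooled. A second sketch checks the first, and a second perceptron learns the errors of the first. The key estimate is that $\nu$ leaked alarms let the adversary cause at most $\nu/4$ alarms at the next stage. After logarithmically many stages there is a sketch that never raises an alarm. It has leaked nothing, so it is accurate on every input.

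The results are asymptotic, and we report no experiments. The powers of the logarithms are large. The horizon $Q$ is known in advance. A prediction takes polynomial time, rather than the $O(k)$ time of a table lookup.

## 2 Related Work: Smaller and Safer Models

Randomized rounding of coefficients is studied in [15] and [10]. Feature hashing [17] and linear sketches [2] give sizes that depend on the norm of the model instead of its dimension. Alon and Klartag [3] determine the size needed for approximate inner products without adaptivity.

Fixed linear sketches are vulnerable to adaptive inputs. Hardt and Woodruff [12] gave a polynomial attack on norm estimation, and recent attacks need only a nearly quadratic number of queries [1, 7]. In those results the responder sees each input only through the fixed sketch. Our predictor sees the input and sketches it again with new matrices.

Generic defenses multiply the space by the number of informative answers [4], or by its square root [13]. The idea of consulting data only when a public hypothesis is wrong comes from private multiplicative weights [11] and the reusable holdout [9].

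The closest work is by Gribelyuk, Lin, Woodruff, Yu and Zhou [14]. They showed that robustness under insertions and deletions is possible in small space. They estimate the second moment and find $\ell_2$ heavy hitters to accuracy $\theta$ using $\operatorname{poly}(1/\theta,\log d)$ bits. Two ideas in Section 4.3 are theirs: a learner that is corrected by a rarely used sketch, and a tree over time in which the learner's hypothesis is stored by a structure with a shorter life. They enlarge each sketch to withstand all of its alarms, which is the source of their polynomial loss in $1/\theta$. Our contribution is the chain of checkers in Section 4.2, which removes that loss. We treat inner products and heavy hitters, but not the second moment.

We also use the counting of computation paths and the switching of sketches from [4], dyadic blocks as in [5], and learners restarted at every time scale as in [8].

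## 3 Preliminaries

Norms are Euclidean unless marked. The score of an input $x$ is $\beta\cdot x$. Changing a score by at most $\alpha$ changes the logistic loss by a factor of at most $e^{\alpha}$, for either label [10]. We therefore measure error in the score.

**The game.** An encoder sees the initial model $\beta$ and writes the predictor's initial state. Each of $Q$ rounds then has three steps.

1. The adversary chooses an input $x$.
2. The predictor outputs an estimate of $\beta\cdot x$.
3. The adversary chooses a scalar $c$, and $\beta$ becomes $\beta+cx$.

Taking $c=0$ throughout gives a fixed model. The adversary has unlimited computing power, knows $\beta$, and sees every output. It does not see the predictor's state. The predictor can toss fresh coins, and everything it keeps between rounds counts as memory.

**Sketches.** For even $m$, a *sketch matrix* is a random $A\in\{\pm1\}^{m\times d}$ with $2m$-wise independent uniform entries. Its seed has $O(m\log(md))$ bits. Write

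$$\langle v,w\rangle_A=\frac{(Av)\cdot(Aw)}{m},\qquad \operatorname{err}_A(v,w)=\langle v,w\rangle_A-v\cdot w .$$

Both expressions are bilinear. The next bound is a standard moment estimate (compare [6]). Proofs not given in the text are in the Appendix.

**Lemma 3.1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $A_1,\dots,A_n$ be independent sketch matrices, and let $v_b,w_b$ be fixed vectors. Put $D^2=\sum_b\|v_b\|^2\|w_b\|^2$. For $1\le t\le m$,*

$$\Pr\Big[\Big|\sum_b \operatorname{err}_{A_b}(v_b,w_b)\Big|>c_0D\sqrt{t/m}\Big]\le e^{-t}.$$

## 4 Sketches That Correct Themselves

We first build a component called a *gate*. A gate holds a vector $r$ in sketched form. Given an input $x$, it moves multiples of $x$ out of $r$ until $r\cdot x$ is small, and it announces each move. We then arrange gates in a hierarchy that accounts for everything they move.

### 4.1 Dyadic Sketches

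Consider slots $0,1,\dots,2^H-1$, which are closed in order. Slot $n$ receives a vector $\Delta_n$. For a dyadic interval $I$ of slots, let $\Delta_I=\sum_{n\in I}\Delta_n$.

A *left block* $J$ is the left half of a dyadic interval, and $J'$ denotes the right half. For $1\le n<2^H$, the family $\mathcal D(n)=\{J:n\in J'\}$ has at most $H$ members and partitions $\{0,\dots,n-1\}$.

A *dyadic sketch* has an independent sketch matrix $A_J$ for each left block. It keeps the seed of $A_J$ and the running value of $A_J\Delta_J$ from the first slot of $J$ to the last slot of $J'$. So it stores at most $2H$ seeds and $2H$ vectors at any time. The vector $\Delta_J$ is constant while it is in use, which will allow its sketching error to be learned.

### 4.2 A Chain of Checkers

A gate starts with a vector $r$ and a bound $\rho\ge\|r\|$. Its size parameter $N$ is a power of 4. Set

$$a=\rho/\sqrt N,\qquad H=\log_2N+2,\qquad \ell=2^H-1=4N-1 .$$

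The gate has $2H+1$ independent dyadic sketches, with a common current slot $n$. Initially slot 0 is closed and $n=1$.

The *checkers* $C_0,\dots,C_H$ all sketch the same sequence $(\Delta_n)$. Here $\Delta_0$ is the initial $r$, and later slots record changes to $r$. Each checker estimates $r\cdot x$ by

$$C_j(x)=\sum_{J\in\mathcal D(n)}\langle \Delta_J,x\rangle_{A_{j,J}} .$$

The *corrections* $Z_1,\dots,Z_H$ sketch sequences $(S_{j,n})$, whose entries are zero unless set below. They compute

$$Z_j(x)=a\sum_{J\in\mathcal D(n)}w_J\,\langle S_{j,J},x\rangle_{A'_{j,J}},\qquad w_J=1-\frac{\log_2|J|}{H}.$$

Up to sketching error, $Z_j$ is the average of $H$ perceptrons, one restarted at each dyadic time scale.

Given $x$ with $\|x\|\le1$, the gate repeats the following **test**.

1. Set $p=C_0(x)$.
2. For $j=1,\dots,H$, add $Z_j(x)$ to $p$ and compare. If $|C_j(x)-p|>ja$, raise a *$j$-alarm* with sign $s=\operatorname{sign}(C_j(x)-p)$. Set $S_{j,n}=sx$, close the slot, and end the test.
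3. If $|p|>(H+2)a$, *emit* $s=\operatorname{sign}(p)$. Set $\Delta_n=-sax$, so that $r$ becomes $r-sax$. Close the slot and end the test.
4. Otherwise the gate is *finished* with $x$.

Alarms and emissions are called *events*. We set $\Delta_n=0$ in a slot closed by an alarm. The gate halts if it has $\ell$ events. Only its emissions are visible from outside.

To start a gate, we need the initial $r$ only through its products with $H(H+1)$ matrices, namely the checkers' matrices for blocks that contain slot 0. We call these its *initial matrices*.

**Lemma 4.1 (Gate).** *Let $m\ge 1024c_0^2H^2\ell\Lambda$, where $\Lambda=\lceil\ln(8(H+1)(Q+\ell)/\delta)\rceil$. Suppose that the initial $r$ and $\rho$ are independent of the gate's seeds, and that $\|r\|\le\rho$. Give the gate at most $Q$ inputs of norm at most 1, chosen adaptively from its emissions. With probability at least $1-\delta$:*

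- *the gate never halts;*
- *every emission decreases $\|r\|^2$ by at least $a^2$;*
- *whenever the gate finishes with an input $x$, we have $|r\cdot x|\le(2H+3)a$.*

The number of rows is $\tilde O(N)$, although the gate may emit $N$ times.

### 4.3 A Hierarchy of Gates

Assume that $\beta$, $x$ and $c$ are integral, and that the entries of $\beta$ and $x$ stay in $[-W,W]$. Put $V=W\sqrt d$ and $h=\max(1,\lceil\log_2Q\rceil)$. The other parameters are as follows.

- $\zeta$ is the largest power of 2 that is at most $1/(16h)$.
- $\xi$ is the largest power of 2 that is at most $1/(hV)$.
- $\rho_{\max}$ is the least power of 2 that is at least $4V$.
- $N$ is the least power of 4 with $\sqrt N\ge 96h(2H+3)/\theta$, where $H=\log_2N+2$.
- $F=(1+36\zeta^{-2})\log_2(\rho_{\max}/\xi)$ and $P=(h+4)F$.

The predictor represents vectors $y_0,\dots,y_h$ implicitly, with $y_h=\beta$. Level $i\in\{1,\dots,h\}$ is responsible for the residual $r_i=y_i-y_{i-1}$ and keeps a scale $\rho_i$.

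Number the rounds from 0. A *life* of level $i$ is a dyadic interval of $2^i$ rounds, and each half of a life is a *period*. At the start of a life, the level draws the initial matrices of $P$ gates. It also draws $P$ further sketch matrices, called *monitors*. For each of these matrices $A$ it maintains $Ay_i$ and $Ay_{i-1}$.

For $i<h$, both vectors are zero when a life begins. For $i=h$, the encoder supplies $A\beta$. Every operation below is linear and can be applied to these sketches. Round $t$ proceeds as follows.

1. **Reset.** For each level $i$ that begins a period, that is, with $2^{i-1}\mid t$, set $y_{i-1}=0$ and $\rho_i=\rho_{\max}$.
2. **Maintain.** For $i=h,\dots,1$, repeat the following while $\rho_i>\xi$, using the level's current monitor $A$.
   - If $\langle r_i,r_i\rangle_A<\rho_i^2/8$, halve $\rho_i$.
   - Otherwise, if $\langle y_{i-1},y_{i-1}\rangle_A>(1+5\zeta)\langle y_i,y_i\rangle_A$, *shrink*: multiply $y_0,\dots,y_{i-1}$ by $1-\zeta$.
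   - Otherwise leave the loop.

   In the first two cases the monitor *fires* and is replaced by an unused one.
3. **Restart.** At each level $i$ where $y_{i-1}$ was just reset or rescaled, or where $\rho_i$ was halved, start an unused gate on $(r_i,\rho_i)$.
4. **Predict.** If $x=0$, output 0. Otherwise write $x=2^e\bar x$ with $1/2<\|\bar x\|\le1$, and give $\bar x$ to each level's gate. When the gate of level $i$ emits $s$, add $s\rho_i\bar x/\sqrt N$ to each of $y_0,\dots,y_{i-1}$. Output $y_0\cdot x$, rounded to the nearest integer.
5. **Update.** Add $cx$ to each of $y_0,\dots,y_h$.

The vector $y_0$ is reset in every round. In step 4 it is therefore a known multiple of $x$, and $y_0\cdot x$ is computed exactly. An emission at level $i$ changes only the residual $r_i$, and an update changes no residual. Shrinking keeps the norms from doubling at each level. The predictor halts if it runs out of gates, monitors or allotted bits.

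### 4.4 Theoretical Guarantees

**Theorem 4.2.** *Let $\theta,\delta\in(0,1)$. Suppose the initial model, the inputs and the scalars $c$ are integral, and that all entries of the model and the inputs remain in $[-W,W]$. The predictor above uses*

$$\theta^{-2}\operatorname{polylog}\big(2dQW/(\theta\delta)\big)$$

*bits of memory, including its seeds. Against any adaptive adversary, with probability at least $1-\delta$, each of its $Q$ outputs $z$ satisfies*

$$|z-\beta\cdot x|\le\theta\,\|\beta\|\,\|x\|,$$

*where $\beta$ is the model in that round. The time per round is polynomial in the memory bound and the number of nonzero entries of $x$.*

The error is relative to the current norm, even if the model was much larger earlier. Coordinate inputs give the following improvement of the $\operatorname{poly}(1/\phi,\log d)$ bound in [14, Theorem 1.4].

**Corollary 4.3.** *Consider an adaptive stream of $n$ insertions and deletions to $\beta\in\mathbb Z^d$, with entries bounded by $W$. There is an algorithm using $\phi^{-2}\operatorname{polylog}(2dnW/(\phi\delta))$ bits with the following guarantee. With probability $1-\delta$, after every update it lists at most $\lceil4/\phi^2\rceil$ coordinates, including every nonzero coordinate with $|\beta_i|\ge\phi\|\beta\|$.*

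*Proof.* Take $\theta=\phi/4$. After each update, query all $d$ coordinates and keep those with the largest absolute estimates. A heavy coordinate has an estimate of magnitude at least $3\theta\|\beta\|$. Any coordinate with such an estimate has $|\beta_j|\ge\phi\|\beta\|/2$, and there are at most $4/\phi^2$ of those. □

## 5 Encoding Models for Adaptive Inputs

We return to real coefficients and binary inputs with at most $k\le d$ ones. Write $K=B^2k/\alpha^2$. If $K\le1$, the output 0 already has error at most $\alpha$ for every model of norm at most $B$.

### 5.1 Theoretical Guarantees

**Corollary 5.1.** *Let $K>1$, and suppose that $\|\beta\|\le B$ initially and after every update. With $K\operatorname{polylog}(2dKQ/\delta)$ bits, all $Q$ adaptive inputs are answered to within $\alpha$ with probability at least $1-\delta$.*

*Proof.* Let $\gamma=\alpha/(2k(Q+1))$. Truncate the initial coefficients and every scalar $c$ toward zero, to multiples of $\gamma$. This changes any score by at most $k(Q+1)\gamma=\alpha/2$. The truncated model has norm at most $2B+Q\gamma\sqrt k\le3B$. Divide it by $\gamma$ and apply Theorem 4.2 with $\theta=\alpha/(6B\sqrt k)$ and $W=\lceil3B/\gamma\rceil$. □

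Applying this to the rounding error restores the $\sqrt k$ behavior of [15]. The rounded model stays read-only and may be entropy coded. Only a small patch is writable.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $\beta$ be a fixed model, let $\|\hat\beta-\beta\|_\infty\le\epsilon$, and put $\lambda=\log_2(4dQ/\delta)$. Store $\hat\beta$ together with at most $d/\lambda$ hidden writable bits, initialized from $\beta-\hat\beta$. Then, with probability at least $1-\delta$, all $Q$ adaptive inputs are answered to within $\epsilon\sqrt k\,\lambda^C$.*

*Proof.* Apply Corollary 5.1 to $\beta-\hat\beta$, with $B=\epsilon\sqrt d$ and $\alpha=\epsilon\sqrt k\lambda^C$. Add $\hat\beta\cdot x$ to each answer. Here $K=d/\lambda^{2C}$. If $K\le1$, no patch is needed. Otherwise the patch has $K\lambda^{O(1)}$ bits, which is at most $d/\lambda$ when $C$ is large enough. □

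For $\beta\in[-1,1]^d$ and $\alpha\le\sqrt k$, the total memory is therefore

$$\log_2(\sqrt k/\alpha)+O\big(\log\log(4dQ/\delta)\big)\quad\text{bits per coefficient}.$$

The worst-case bound $\epsilon k$ calls for about $\log_2(k/\alpha)$ bits per coefficient.

### 5.2 Limits on Further Compression

A standard volume argument shows that both sizes are nearly optimal.

**Proposition 5.3.** *Suppose a predictor starts from an $M$-bit encoding. It may share random bits with the encoder and use unlimited memory afterwards. Suppose that, for every model in the stated class and every list of inputs of the stated length, it answers the whole list to within $\alpha$ with probability at least $1/2$.*

*(a) For the class $[-1,1]^d$ and lists of length $2d$, we have $M\ge d\,(\log_2(\sqrt k/\alpha)-4)-1$.*

*(b) For the ball of radius $B$ and lists of length $2d'$, where $d'=\min(d,\lfloor K/288\rfloor)$, we have $M\ge d'-1$.*

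### 5.3 Training in the Same Memory

Since the predictor accepts updates, it can hold the iterate of online gradient descent [18]. In round $t$ the learner sees $x_t$ and outputs a score $z_t$. It then receives a convex 1-Lipschitz loss $f_t:\mathbb R\to\mathbb R$, such as the logistic or hinge loss. The adversary chooses both $x_t$ and $f_t$ adaptively.

**Theorem 5.4.** *For $K>1$ there is a learner with $K\operatorname{polylog}(2dKQ/\delta)$ bits of memory that satisfies, with probability at least $1-\delta$,*

$$\sum_{t=1}^Qf_t(z_t)-\min_{\|u\|\le B}\sum_{t=1}^Qf_t(u\cdot x_t)\le B\sqrt{kQ}+\alpha Q .$$

## A Appendix: Proofs

We use Bernstein's inequality [16, Theorem 2.8.1]. If $X_i$ are independent and centered, with sub-exponential norms $b_i$, then for an absolute constant $c>0$,

$$\Pr\Big[\Big|\sum_iX_i\Big|>u\Big]\le2\exp\Big(-c\min\Big\{\frac{u^2}{\sum_ib_i^2},\frac{u}{\max_ib_i}\Big\}\Big).$$

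**Proof of Lemma 3.1**

Let $X$ be the sum, and let $q\le m$ be the least even integer with $q\ge t$. Then $X^q$ has degree at most $2m$ in the matrix entries. Its expectation is thus the same as under full independence.

Under full independence, $X$ is a sum of independent centered terms, one for each row. A row of $A_b$ contributes a centered product of two sub-Gaussian variables, divided by $m$. This has sub-exponential norm $O(\|v_b\|\|w_b\|/m)$. Integrating Bernstein's inequality gives

$$(\mathbf E X^q)^{1/q}=O\big(D\sqrt{q/m}+Dq/m\big)=O\big(D\sqrt{t/m}\big).$$

Markov's inequality at $e$ times this value finishes the proof. □

### A.1 Sketches That Correct Themselves

**Proof of Lemma 4.1**

Fix the adversary's coins and the initial $r$ and $\rho$. For the analysis, also stop the run just before any test at which $\|r\|>\rho$. We will show that this rule never takes effect.

There are at most $Q+\ell$ tests. Every block sum $\Delta_J$ used in a test has norm at most $2\rho$. Indeed, it is either a value of $r$ at some test or a difference of two such values.

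Let $N_j$ be the number of $j$-alarms for $1\le j\le H$, and put $N_0=\ell$. Define $\kappa=c_0\sqrt{2\Lambda/m}$, so that

$$\kappa^2\le\frac1{512H^2\ell}. \tag{1}$$

*Step 1: what each sketch leaks.* Describe an event by its test number, its type and its sign. There are at most $e^\Lambda$ descriptions. Associate a list of events with each dyadic sketch:

- for $C_j$ with $j\ge1$, the list of $j$-alarms;
- for $C_0$ and for each $Z_j$, the list of all events.

Fix the seeds of all the other sketches. Then the list determines the run, meaning its inputs, its events and all its unsketched vectors. For $C_j$ with $j\ge1$, this holds because $C_j(x)$ is never added to $p$. It is used only to decide whether to raise a $j$-alarm and with which sign.

Consider a sum $X=\sum_J\operatorname{err}_{A_J}(v_J,v'_J)$ over the matrices of one sketch, where the vectors are specified functions of the run. Put $D^2=\sum_J\|v_J\|^2\|v'_J\|^2$. Take any candidate list with $\nu\le\ell$ entries, and simulate the run with those decisions forced. This yields vectors that are independent of the sketch. Apply Lemma 3.1 with $t=2(\nu+1)\Lambda\le m$, and take a union bound over lists. Except with probability

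$$\sum_{\nu\ge0}e^{\nu\Lambda}e^{-2(\nu+1)\Lambda}\le2e^{-\Lambda},$$

the actual run satisfies

$$|X|\le\kappa\sqrt{\nu+1}\,D, \tag{2}$$

where $\nu$ is the length of its actual list.

We use (2) for three sums at each stage $j$, and for one sum at each test. The total failure probability is at most $2(3H+Q+\ell)e^{-\Lambda}\le\delta$. Assume from now on that all these bounds hold.

*Step 2: alarms decay along the chain.* Fix $j\ge1$, and write $S_I=S_{j,I}$. Let

$$\Phi=\sum_I\|S_I\|^2,$$

where $I$ ranges over all dyadic intervals of slots, of sizes $1,2,\dots,2^H$.

Consider a $j$-alarm with input $x$ and sign $s$. Let $p'$ be the value of $p$ just before $Z_j(x)$ was added. No earlier stage raised an alarm in this test, so $|C_{j-1}(x)-p'|\le(j-1)a$. The alarm means that $s\,(C_j(x)-p'-Z_j(x))>ja$. Hence

$$s\big(C_j(x)-C_{j-1}(x)-Z_j(x)\big)>a. \tag{3}$$

We sum (3) over all $j$-alarms. A block $J$ is in use exactly during the slots of $J'$. By bilinearity, for $i\in\{j-1,j\}$,

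$$\sum_{j\text{-alarms}}s\,C_i(x)=\sum_J\Delta_J\cdot S_{J'}+\sum_J\operatorname{err}_{A_{i,J}}(\Delta_J,S_{J'}).$$

The first term is the same for both checkers. For the second term, $D\le2\rho\sqrt\Phi$. So (2) gives

$$\sum_{j\text{-alarms}}s\big(C_j(x)-C_{j-1}(x)\big)\le2\rho\kappa Y\sqrt\Phi,\qquad Y=\sqrt{N_j+1}+\sqrt{N_{j-1}+1}. \tag{4}$$

For the correction we have

$$\sum_{j\text{-alarms}}s\,Z_j(x)=a\sum_Jw_J\,S_J\cdot S_{J'}+a\sum_J\operatorname{err}_{A'_{j,J}}(w_JS_J,S_{J'}).$$

Expand each $\|S_I\|^2$ by repeatedly splitting $I$ in half. A single slot lies in $H+1$ dyadic intervals, and $J\cup J'$ lies in $H-\log_2|J|=Hw_J$ of them. Therefore

$$\Phi=(H+1)\sum_n\|S_{j,n}\|^2+2H\sum_Jw_J\,S_J\cdot S_{J'} .$$

Since $H\ge2$ and $\sum_n\|S_{j,n}\|^2\le N_j$, it follows that

$$\sum_Jw_J\,S_J\cdot S_{J'}\ge\frac{\Phi}{2H}-\frac34N_j .$$

The error sum has $D\le\sum_J\|S_J\|\|S_{J'}\|\le\Phi/2$. By (1) and (2), its magnitude is at most $\kappa\sqrt{\ell+1}\,\Phi/2\le\Phi/(4H)$. Thus

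$$\sum_{j\text{-alarms}}s\,Z_j(x)\ge\frac{a\Phi}{4H}-\frac34aN_j. \tag{5}$$

Combining (3), (4) and (5), and then using the AM–GM inequality, gives

$$\frac{aN_j}{4}+\frac{a\Phi}{4H}\le2\rho\kappa Y\sqrt\Phi\le\frac{a\Phi}{4H}+\frac{4H\rho^2\kappa^2Y^2}{a}.$$

Now use $\rho^2=Na^2$, the bound $Y^2\le2(N_j+N_{j-1}+2)$, and (1). We obtain

$$N_j\le32HN\kappa^2\,(N_j+N_{j-1}+2)\le\frac{N_j+N_{j-1}+2}{16}.$$

If $N_j\ge1$, this implies $13N_j\le N_{j-1}$. So in every case

$$N_j\le N_{j-1}/4. \tag{6}$$

*Step 3: the last checker is accurate.* By (6), there are at most $\ell/3$ alarms in total. Also $N_H\le4^{-H}\ell<1$, so $N_H=0$. Apply (2) to $C_H$ at each test, with $\nu=0$ and $D\le2\rho\sqrt H$. This gives

$$|C_H(x)-r\cdot x|\le2\rho\kappa\sqrt H\le a .$$

A test that raises no alarm has $|p-C_H(x)|\le Ha$, and hence $|p-r\cdot x|\le(H+1)a$. If this test emits $s$, then $s\,(r\cdot x)>a$, so

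$$\|r-sax\|^2\le\|r\|^2-2a^2+a^2=\|r\|^2-a^2 .$$

If it finishes instead, then $|r\cdot x|\le(2H+3)a$.

In particular $\|r\|$ never increases, and the extra stopping rule never takes effect. There are at most $N$ emissions. The number of events is at most $N+\ell/3<\ell$, so the gate never halts. □

**Proof of Theorem 4.2**

*Failure events.* There are fewer than $2Q$ lives over all levels, and so fewer than $4QP$ gates and monitors. Give each of them failure probability $\delta'=\delta/(4QP)$.

An unused gate has no effect on the run. Its seeds are therefore independent of the vector and scale on which it is started. After it starts, the rest of the predictor and the adversary depend on it only through its emissions. Lemma 4.1 thus bounds by $\delta'$ the probability that it starts with $\|r_i\|\le\rho_i$ and violates its guarantee.

For a monitor, fix all other randomness and consider the run in which it never fires. This run does not depend on the monitor, and it presents the monitor with at most $3Q$ vectors. It agrees with the real run up to and including the consultation at which the monitor first fires. By Lemma 3.1, $O(\zeta^{-2}\log(3Q/\delta'))$ rows make all these squared norms correct to within a factor $1\pm\zeta$, except with probability $\delta'$.

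Assume that none of these failures occurs.

*Invariants.* We show by induction on time, and from the top level down within step 2, that the following hold.

(i) In each period of level $i$, from the start of its first loop onward, $\|r_i\|$ does not increase and $\|r_i\|\le\rho_i$.

(ii) When the loop of level $i$ ends,

$$\|y_{i-1}\|\le(1+4\zeta)\|y_i\|+\xi\qquad\text{and}\qquad\rho_i\le\max(\xi,3\|r_i\|).$$

Loops at lower levels do not alter $y_i$ or $y_{i-1}$. Since $(1+4\zeta)^h\le2$, applying (ii) at all levels above $i$ gives

$$\|y_i\|\le2(\|\beta\|+h\xi). \tag{7}$$

At the first loop of a period, $r_i=y_i$. By (7) its norm is at most $4V\le\rho_{\max}$, so (i) holds at that time. Afterwards we consider each operation.

- Updates, emissions at other levels, and resets or shrinks at lower levels leave $r_i$ unchanged.
- A shrink at a higher level multiplies $r_i$ by $1-\zeta$.
- An emission at level $i$ decreases $\|r_i\|$, by Lemma 4.1. The lemma applies because step 3 starts a new gate whenever anything else changes $r_i$ or $\rho_i$.
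- When $\rho_i$ is halved, $(1-\zeta)\|r_i\|^2<\rho_i^2/8$. So $\|r_i\|\le\rho_i/2$ just before the halving.

It remains to consider a shrink at level $i$. Write $y=y_{i-1}$. The monitor's comparison gives

$$(1+\zeta)\|y\|^2>(1+5\zeta)(1-\zeta)\|y_i\|^2 .$$

For $\zeta\le1/16$ we have $(1+5\zeta)(1-\zeta)^3\ge1+\zeta$, so $\|y_i\|\le(1-\zeta)\|y\|$. Hence

$$\|y_i-(1-\zeta)y\|^2=\|r_i\|^2+2\zeta\,y\cdot(y_i-y)+\zeta^2\|y\|^2\le\|r_i\|^2-\zeta^2\|y\|^2 .$$

The halving condition failed at this consultation, so $\|r_i\|\ge\rho_i/3$. Also $\|r_i\|\le2\|y\|$. The shrink therefore lowers $\|r_i\|^2$ by at least $\zeta^2\rho_i^2/36$. This proves (i).

For (ii), suppose first that the loop ends with $\rho_i=\xi$. Then $\|r_i\|\le\xi$, and both claims follow. Otherwise the monitor did not fire. In that case $\rho_i\le3\|r_i\|$, and

$$\|y_{i-1}\|^2\le\frac{(1+5\zeta)(1+\zeta)}{1-\zeta}\|y_i\|^2\le(1+8\zeta)\|y_i\|^2 .$$

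This proves (ii).

*Supplies.* For each value of $\rho_i$ in a period there are at most $36\zeta^{-2}$ shrinks. So the monitors of a level fire at most $F$ times per period. A life of level $i$ has two periods, and it lies within a single period of each higher level. It therefore uses at most $2F+1\le P$ monitors and at most $2+2F+hF\le P$ gates.

*Accuracy.* By (ii) and (7), after step 2 every level has $\rho_i\le12(\|\beta\|+h\xi)$. Once all gates have finished, the identity $\beta-y_0=\sum_ir_i$ and Lemma 4.1 give

$$|(\beta-y_0)\cdot\bar x|\le\frac{12h(2H+3)}{\sqrt N}\,(\|\beta\|+h\xi)\le\frac\theta8\,(\|\beta\|+h\xi).$$

Since $2^e\le2\|x\|$, the error before rounding is at most $(\theta/4)(\|\beta\|+h\xi)\|x\|$.

If $\beta\ne0$, then $h\xi\le1\le\|\beta\|$, and this error is at most $(\theta/2)\|\beta\|\|x\|$. The true score is an integer, so rounding at most doubles the error. If $\beta=0$, the error is less than $1/2$, because $h\xi\|x\|\le1$. The rounded output is then exact.

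*Memory and time.* The quantities $h,H,P$ and $\Lambda$ are polylogarithmic. Also $N=O((h/\theta)^2\log^2(2h/\theta))$, so $m=\tilde O(\theta^{-2})$. At any time the predictor stores $O(hPH^2)$ seeds and sketch vectors, each with $\tilde O(\theta^{-2})$ entries.

All stored entries are dyadic rationals and are kept exactly. During one life of level $i$, the vectors $y_i$ and $y_{i-1}$ are rescaled at most $P$ times. Each rescaling adds $\log_2(1/\zeta)$ fractional bits. Every vector added to them has $O(\log(2dQW/\theta))$ fractional bits. By (i), their norms never exceed $V+h\rho_{\max}$. The block sums inside a gate have norm at most $2\rho_{\max}$ or $\ell$. So polylogarithmically many bits suffice for each entry.

A round consists of at most $\ell$ tests per level and at most $P$ monitor consultations per level. It uses only the matrix columns in the support of $x$. This gives the time bound. □

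### A.2 Encoding Models for Adaptive Inputs

**Proof of Proposition 5.3**

Let $n$ be the largest power of 2 that is at most $k$. Take a block of $n$ coordinates. Let $g_1=\mathbf 1,g_2,\dots,g_n$ be the rows of a Hadamard matrix on that block, and use the binary inputs $(\mathbf 1+g_j)/2$. Answers within $\alpha$ determine each $g_j\cdot\beta$ to within $3\alpha$. By orthogonality, they determine the block of $\beta$ to within $3\alpha$ in norm.

Cover all coordinates by $\lceil d/n\rceil$ blocks. This uses at most $2d$ inputs, and it determines $\beta$ to within

$$3\alpha\sqrt{2d/n}\le6\alpha\sqrt{d/k}.$$

Draw $\beta$ uniformly from the class, and fix all random bits so that the success probability remains at least $1/2$. The $2^M$ encodings then give $2^M$ balls of this radius that cover at least half the volume of the class.

(a) A ball of radius $u\sqrt d$ has volume at most $(u\sqrt{2\pi e})^d$. Thus $2^M(6\alpha\sqrt{2\pi e/k})^d\ge2^{d-1}$. The claim follows because $3\sqrt{2\pi e}<16$.

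(b) We may assume $d'\ge1$. If $d'\ge k$, restrict the model to $d'$ coordinates. The recovery radius is $6\alpha\sqrt{d'/k}\le B/2$, so $2^{M-d'}\ge1/2$.

If $d'<k$, form $d'$ disjoint groups of $g=\lfloor k/d'\rfloor$ coordinates. Use models that are constant on each group and zero elsewhere, and inputs that are unions of groups. The vector of group sums ranges over a $d'$-dimensional ball of radius $B\sqrt g\ge B\sqrt{k/(2d')}\ge12\alpha$. The argument above, with dimension and sparsity both equal to $d'$, recovers this vector to within $6\alpha$. Again $2^{M-d'}\ge1/2$. □

**Proof of Theorem 5.4**

Let $\eta=B/\sqrt{kQ}$. Start from $w=0$, and store $w$ using Corollary 5.1 with norm bound $5B$. Output the predictor's answer $z_t$. Then update $w\leftarrow w-\eta g_tx_t$, where $g_t\in[-1,1]$ is a subgradient of $f_t$ at $z_t$.

Alongside the predictor, keep a monitor for the vector $w'$ obtained by truncating each update coefficient to a multiple of $B/(10Q\sqrt k)$. Then $\|w-w'\|\le B/10$. After each update, consult the monitor. If its estimate of $\|w'\|^2$ exceeds $8B^2$, restart from zero with a new predictor and a new monitor. Otherwise pass the update to the predictor.

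As in the proof of Theorem 4.2, a monitor with $O(\log(2Q/\delta))$ rows is accurate to within a factor $1\pm1/2$ up to and including its first firing. Give each predictor and each monitor failure probability $\delta/(2Q)$, and assume none fails. Then $\|w\|\ge2B$ at every restart, and $\|w\|\le5B$ whenever the predictor is used.

Fix $u$ with $\|u\|\le B$. By convexity and the accuracy of the predictor,

$$f_t(z_t)-f_t(u\cdot x_t)\le g_t\,(w_t-u)\cdot x_t+\alpha .$$

Consider a segment of $n$ rounds that starts at zero and ends at $w_{\rm end}$. Expanding $\|w_{t+1}-u\|^2$ and summing over the segment gives

$$\sum_tg_t\,(w_t-u)\cdot x_t\le\frac{\|u\|^2-\|w_{\rm end}-u\|^2}{2\eta}+\frac{\eta kn}{2}.$$

If the segment ends in a restart, then $\|w_{\rm end}-u\|\ge B\ge\|u\|$, so the first term is at most zero. Only the last segment can contribute to that term. The regret is therefore at most

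$$\frac{B^2}{2\eta}+\frac{\eta kQ}{2}+\alpha Q=B\sqrt{kQ}+\alpha Q. \qquad\square$$
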